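# The cost of updating hierarchical factorizations of integral operators in exact arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minden, Damle, Ho, and Ying update a skeletonization-based factorization by marking the parts that a perturbation can affect and recomputing them. If skeleton sizes grow linearly up the tree, changing $m$ of the $N$ unknowns costs $\mathcal O(m\log^4N)$. We determine how far this rank hypothesis allows the exponent 4 to be lowered. We work in exact real arithmetic, with coefficient perturbations of positive definite problems and with $m$ at most a small power of $N$. For marking and recomputing, applied to any algorithm that yields the determinant or a triangular factorization, the limit is $1+\omega$, where $\omega$ is the exponent of matrix multiplication. For arbitrary schemes that report the determinant and whose stored data depend only on the current matrix, the optimal cost is $\Theta(m\log^3N)$. Both lower bounds hold for a discrete Laplace kernel and systems of condition number at most 3.

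## 1. Introduction

Fast direct solvers treat integral equations of the form

$$a(x)u(x)+b(x)\int_\Omega K(x,y)c(y)u(y)\,dy=f(x),\qquad x\in\Omega,$$

where the kernel comes from an elliptic problem. After discretizing with $N$ degrees of freedom (DOFs) and absorbing $b$, $c$, and the quadrature weights into a matrix $K$, one obtains the system matrix

$$G=G(a)=\operatorname{diag}(a)+K,\qquad a\in\mathbb R^N. \tag{1.1}$$

When $\Omega$ is a curve, the DOFs can be arranged in a binary tree of intervals, called boxes. The tree has $L=\lceil\log_2N\rceil$ levels below the root, and a box on level $\ell$ has at most $2^{L-\ell}$ DOFs. Let $k_\ell$ bound the rank of the interaction between such a box and all other DOFs. The usual hypothesis is

$$k_\ell=\mathcal O(L-\ell+1). \tag{1.2}$$

Under (1.2), Minden, Damle, Ho, and Ying [14, Theorem 4.2] update the recursive skeletonization factorization after changes to $m$ leaf boxes in $\mathcal O(m\log^4N)$ operations. One logarithm counts the levels, and the other three pay for dense linear algebra in a box. We ask which of them are necessary.

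### 1.1. Problem statement

We fix a symmetric positive semidefinite $K$ and consider updates that replace $m$ entries of the positive vector $a$. As in [14, Theorem 4.2], these entries need not be adjacent. Lower bounds for such updates also apply to methods that handle more general perturbations.

We take $K$ to be already compressed. Thus the ranks in (1.2) are exact, the compression tolerance is zero, and arithmetic is exact. This isolates what can be deduced from a rank bound. It does not cover methods that use smoothness or decay to make further approximations.

The method of [14] has two features, and each defines a class of algorithms.

- **Marking.** One takes an algorithm that factors $G$ from scratch and, after a perturbation, repeats the steps whose inputs may have changed.
- **History independence.** The data stored after an update are those that a fresh factorization would produce. They depend on the current matrix and not on the updates that led to it.

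We seek the least update cost in each class, without assuming a tree or any particular format.

### 1.2. Background

Recursive skeletonization goes back to Martinsson and Rokhlin [13], and we use the multiplicative form of Ho and Ying [11]. Updating of hierarchical matrices was studied by Djokić [7]. Low-rank corrections to a fixed factorization, as in [10], become more expensive as changes accumulate. Ryan and Damle [17] extend the method of [14] to multiply connected domains, with the same $\mathcal O(m\log^4N)$ bound. They single out recomputation near the root as a cost one would like to avoid. We know of no earlier lower bound for this updating problem.

In the theory of algorithms, marking is known as change propagation. Acar et al. [2] analyze it as a general way of making static algorithms dynamic and relate it to history independence. Li, Liang, Yu, and Zhou [12] prove lower bounds for history-independent dictionaries.

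For the determinant of a dense $k\times k$ matrix, Frandsen, Hansen, and Miltersen [8] prove that an entry update costs $\Omega(k)$. Van den Brand, Nanongkai, and Saranurak [4] obtain larger bounds under complexity conjectures. Baur and Strassen [3] show that computing a determinant from scratch is as hard as multiplying matrices. Their theorem bounds the total work and does not say how much of it depends on a single input.

Our proofs borrow several ideas. Measuring information flow by mixed derivatives is due to Abelson [1]. Extracting multilinear algorithms from Taylor expansions goes back to Strassen, and counting parameters by transcendence degree goes back to Motzkin and Belaga; see [6]. Summing overlaps over scales is the method of Pippenger [16] and of Pătraşcu and Demaine [15]. Inversion of semiseparable matrices by transfer matrices is classical [9].

### 1.3. Contribution

We prove the bounds in the last two rows of the following table, where $\delta>0$ is arbitrary.

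| | Ranks $\mathcal O(k)$ | Hypothesis (1.2) |
|---|---|---|
| Method of [14] | $\mathcal O(mk^3\log N)$ | $\mathcal O(m\log^4N)$ |
| Marking | $\Omega(mk^\omega\log N)$ and $\mathcal O(mk^{\omega+\delta}\log N)$ | $\Omega(m\log^{1+\omega}N)$ and $\mathcal O(m\log^{1+\omega+\delta}N)$ |
| History independent | $\Theta(mk^2\log N)$ | $\Theta(m\log^3N)$ |

The lower bounds require $mk^3\le N^{1/60}$ in the middle column and $m\le N^{1/130}$ in the last; we have not optimized these exponents. They apply to algorithms that yield $\det G$, in the models of Sections 2.1 and 2.2, and rest on no conjecture. The upper bounds use standard tools, so the lower bounds are the main contribution.

In particular, the exponent $4=1+3$ of [14] is optimal for marking except for the use of classical matrix multiplication. No other tree, elimination order, or exact factorization lowers it below $1+\omega$.

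The difficulty is that one coefficient is a single number and changes $G$ by rank one, so it cannot encode a $k\times k$ matrix. We show that most DOFs are nevertheless in general position with respect to any small part of the computation. The operations that respond to such a DOF can then respond to an arbitrary $k\times k$ matrix in its place. Applying this argument three times to the third derivative of $\log\det G$ exposes independent matrix products on $\Omega(\log N)$ spatial scales.

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\mathrm{Sym}_d$ for the real symmetric $d\times d$ matrices. Constants in the lower bounds are absolute.

### 2.1. Marking

**Definition 2.1.** A *program* on a nonempty open rectangle in $(0,\infty)^N$ is a sequence $z_1,\dots,z_Q$ of functions of $a$. Here $z_i=a_i$ for $i\le N$. For $g>N$, the *operation* $g$ obtains $z_g$ by applying a real analytic function $\varphi_g$ to at most two earlier terms, its *operands*. The operation is *nonlinear* if $\varphi_g$ is not affine.

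A term *depends on* $\mathcal M\subset[N]$ if its derivative in some $a_i$, $i\in\mathcal M$, is not identically zero. An operation is *marked* by $\mathcal M$ if one of its operands depends on $\mathcal M$. The *marking cost* of $\mathcal M$ is the number of nonlinear operations that it marks.

This charges less than the rules of [14]. Linear operations are free, as is everything computed from $K$ alone, and an operation is marked only if an operand really varies.

The rectangle may be arbitrarily small, so pivoting and other branching are covered. Indeed, an analytic function on a connected open set vanishes either identically or on a null set. A terminating algorithm that branches on signs therefore executes one fixed program near almost every input.

Our programs will compute $\log\det G$. This includes any algorithm that writes $G$ as a product of triangular and orthogonal factors. One appends an operation $\log|\cdot|$ for each term that occurs on the diagonal of a triangular factor, and sums the results. If $\mathcal M$ marks $q$ operations of the original algorithm, its marking cost in the extended program is at most $2q+|\mathcal M|$.

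### 2.2. History-independent schemes

**Definition 2.2.** A *history-independent scheme* stores in each memory cell $e$ a real number $\Phi_e(a)$ determined by the current vector $a$. Given a set $\mathcal M$ and new values $\eta$ for the coefficients in $\mathcal M$, it reads some cells, writes some cells, and reports the new determinant. The *cost* is the number of cells read plus the number written.

For every $\mathcal M$, we require that almost every pair $(a,\eta)$ have a neighborhood on which:

- the functions $\Phi_e$ are differentiable;
- the same cells are read and written;
- the reported number is a differentiable function of $\eta$ and the old contents of the cells read.

For the reason given in Section 2.1, these conditions hold for algorithms built from analytic operations and comparisons. Preprocessing and computation within an update are free. A scheme that stores a factorization into triangular and orthogonal factors can also maintain the determinant, with constant extra work for each diagonal entry that it rewrites.

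### 2.3. Tensor rank

The *rank* of a real trilinear form is the least number of products of three linear forms, one in each argument, that sum to it. We use the following case of Schönhage's asymptotic sum inequality [18], [6, Chapter 15]. For independent $d\times d$ matrices of variables $X_\nu,Y_\nu,Z_\nu$,

$$\operatorname{rank}\Big(\sum_{\nu=1}^p\operatorname{tr}(X_\nu Y_\nu Z_\nu)\Big)\ge p\,d^{\,\omega}. \tag{2.1}$$

### 2.4. Sums of exponentials

Our lower bounds hold for every kernel of the form

$$K(i,j)=\sum_{\mu=1}^k w_\mu\lambda_\mu^{|i-j|},\qquad w_\mu>0,\quad \lambda_1,\dots,\lambda_k\in(0,1)\text{ distinct}. \tag{2.2}$$

This matrix is positive definite, and the interaction of an interval with its complement has rank at most $2k$.

Let $F_0$ be the field generated over $\mathbb Q$ by the numbers $\sqrt{w_\mu}$ and $\lambda_\mu$. Call $a$ *generic* if its entries are algebraically independent over $F_0$. Almost every $a$ is generic. With $k\times k$ blocks, put

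$$\Pi=\begin{bmatrix}0&I\\0&0\end{bmatrix},\qquad \Pi_{ij}=\begin{cases}\Pi,&i<j,\\ \Pi^T,&i>j.\end{cases}$$

**Lemma 2.3.** *Let $K$ be as in (2.2) and let $a\in(0,\infty)^N$ be generic. There are vectors $v_1,\dots,v_N\in\mathbb R^{2k}$ with the following properties.*

*(i) For $i\ne j$, we have $G^{-1}(i,j)=v_i^T\Pi_{ij}v_j$.*

*(ii) Call $i$ free over a field $F\subset\mathbb R$ if the entries of $v_i$ are algebraically independent over $F$. If $F$ is generated over $\mathbb Q$ by $\tau$ numbers, then at most $2k\tau+10k^3$ DOFs are not free over $F$.*

*Proof.* Put $y_j=1/a_j$, $h_j^\pm=(\sqrt{w_\mu}\lambda_\mu^{\pm j})_{\mu\in[k]}$, and $h_j=(h_j^-,h_j^+)\in\mathbb R^{2k}$. Let $\sigma((p,q),(p',q'))=p\cdot q'-q\cdot p'$. Any $2k$ consecutive vectors $h_j$ form a basis, since they give a scaled Vandermonde matrix. Also,

$$\sigma(h_j,h_i)=\sum_\mu w_\mu(\lambda_\mu^{i-j}-\lambda_\mu^{j-i})\ne0\qquad(i\ne j), \tag{2.3}$$

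because all terms have the same sign.

(i) For $u\in\mathbb R^N$ and $0\le j\le N$, define

$$\xi_j=\Big(\sum_{i\le j}u_ih_i^-,\ -\sum_{i>j}u_ih_i^+\Big).$$

These vectors are characterized by $\xi_j-\xi_{j-1}=u_jh_j$ together with the vanishing of the first half of $\xi_0$ and the second half of $\xi_N$. They satisfy $(Ku)_j=\sigma(\xi_{j-1},h_j)$.

The map $T_j\xi=\xi+y_j\sigma(h_j,\xi)h_j$ preserves $\sigma$ and fixes $h_j$. Set

$$P_j=T_j\cdots T_1,\qquad \tilde v_j=y_jP_{j-1}^{-1}h_j,\qquad \zeta_j=P_j^{-1}\xi_j.$$

The system $Gu=f$ is then equivalent to

$$\zeta_j=\zeta_{j-1}+f_j\tilde v_j,\qquad u_j=y_jf_j+\sigma(\tilde v_j,\zeta_{j-1}),\qquad \zeta_0\in V_-,\quad\zeta_N\in V_+,$$

where $V_-=0\oplus\mathbb R^k$ and $V_+=P_N^{-1}(\mathbb R^k\oplus0)$. The form $\sigma$ vanishes on each of these subspaces.

A vector $\zeta_0\in V_-\cap V_+$ produces a solution of $Gu=0$. Then $u=0$, so $\zeta_0=\xi_0=0$. Hence $\mathbb R^{2k}=V_+\oplus V_-$, with projections $\pi_\pm$. If $f$ is the $i$th unit vector, then $\zeta_j=\pi_+\tilde v_i$ for $j\ge i$. Therefore

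$$G^{-1}(j,i)=\sigma(\pi_-\tilde v_j,\pi_+\tilde v_i)\qquad(j>i).$$

Choose bases of $V_-$ and $V_+$ that are dual under $\sigma$. Let $v_i=U\tilde v_i$ list the coordinates of $\pi_+\tilde v_i$ and then those of $\pi_-\tilde v_i$. The matrix $U$ is invertible and independent of $i$, and (i) follows.

(ii) For $i\ge2k$, we have

$$P_{i-2k}\tilde v_i=y_iT_{i-2k+1}^{-1}\cdots T_{i-1}^{-1}h_i=\sum_{d=0}^{2k-1}c_dh_{i-d},$$

where

$$c_0=y_i,\qquad c_d=-y_{i-d}\sum_{d'<d}c_{d'}\,\sigma(h_{i-d},h_{i-d'}).$$

By induction on $d$, the $c_d$ are algebraically independent over $F_0(y_1,\dots,y_{i-2k})$. Indeed, the last sum is nonzero by (2.3) and the induction hypothesis, and $y_{i-d}$ is a new transcendental.

The field $F_0(y_1,\dots,y_{i-2k})$ contains the entries of $P_{i-2k}$, of every $h_j$, and of $\tilde v_j$ for $j\le i-2k$. It follows that the entries of all $\tilde v_i$, with $i\ge2k$ in one residue class modulo $2k$, are jointly algebraically independent over $F_0$.

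Let $F'$ be generated by $F$, $F_0$, and the entries of $U$. Its transcendence degree over $F_0$ is at most $\tau+4k^2$. Suppose that $q$ DOFs $i\ge 2k$ in one residue class are not free over $F$. For each of them, the entries of $\tilde v_i$ are dependent over $F'$. Adjoining these vectors to $F'$ gives

$$2kq\le\tau+4k^2+(2k-1)q,$$

so $q\le\tau+4k^2$. Summing over the $2k$ residue classes and adding the DOFs $i<2k$ proves (ii). ∎

### 2.5. From one DOF to all matrices

The next lemma replaces the rank-one matrix $v_iv_i^T$ of a free DOF by an arbitrary symmetric matrix, without enlarging the set $\mathcal W$ of quantities allowed to respond.

**Lemma 2.4.** *Let $i$ be free over $F$ and let $\mathcal W$ be a finite set. Let $A:\mathbb R^{\mathcal W}\to\mathbb R^q$ and $A':\mathrm{Sym}_{2k}\to\mathbb R^q$ be linear maps with coefficients in $F$. If $At=A'(v_iv_i^T)$ for some $t$, then there is a linear map $\hat t:\mathrm{Sym}_{2k}\to\mathbb R^{\mathcal W}$ with $A\hat t(X)=A'(X)$ for all $X$.*

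*Proof.* The left null space of $A$ has a basis with entries in $F$. For a vector $y$ in this basis, $y^TA'(vv^T)$ is a polynomial in $v$ with coefficients in $F$. It vanishes at $v_i$, so it vanishes identically. The matrices $vv^T$ span $\mathrm{Sym}_{2k}$, so the range of $A'$ lies in the range of $A$. ∎

## 3. Updating algorithms

We recall recursive skeletonization for (1.1). Since $a$ enters only on the diagonal, the interpolative decompositions depend only on $K$ and are computed once.

Each box has a positive definite matrix $A$ indexed by its active DOFs. For a leaf, $A$ is a diagonal block of $G$. For any other box, the active DOFs are the skeletons of its children. The diagonal blocks of $A$ are then the children's Schur complements, and the remaining entries come from $K$.

The interpolative decomposition splits the active DOFs into a skeleton $\mathcal S$ and a redundant set $\mathcal R$, with interpolation matrix $T$. At the root, $\mathcal S$ is empty. Put

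$$V_{\mathcal S}=\begin{bmatrix}I\\0\end{bmatrix},\qquad V_{\mathcal R}=\begin{bmatrix}-T\\I\end{bmatrix},\qquad D_{\mathcal R}=V_{\mathcal R}^TAV_{\mathcal R},$$

$$H=V_{\mathcal R}D_{\mathcal R}^{-1}V_{\mathcal R}^T,\qquad E=V_{\mathcal S}-HAV_{\mathcal S},\qquad D_{\mathcal S}=V_{\mathcal S}^TAE.$$

Here $D_{\mathcal R}$ is the pivot block and $D_{\mathcal S}$ is the Schur complement passed to the parent. The block $E(\mathcal R,:)$ holds the elimination multipliers. The determinant of $G$ is the product of $\det D_{\mathcal R}$ over all boxes.

**Theorem 3.1 (Upper bounds).** *Let $K$ be symmetric positive semidefinite with $k_\ell=\mathcal O(k)$ on every level, and let the coefficients stay positive.*

*(a) For each $\delta>0$, some program computes the factorization and $\log\det G$ so that any $m$ DOFs mark $\mathcal O(mk^{\omega+\delta}\log N)$ operations, linear ones included.*

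*(b) Some history-independent scheme updates the factorization and $\det G$ after a change to $m$ coefficients in $\mathcal O(mk^2\log N)$ arithmetic operations.*

*Proof.* (a) A coefficient affects only the $L+1$ boxes that contain its DOF. In each box, the products and the triangular factorization and inversion of $D_{\mathcal R}$ take $\mathcal O(k^{\omega+\delta})$ operations [5]. The logarithms of the pivots are summed along the tree.

(b) Store $\det G$ and, for every box, the matrices $D_{\mathcal R},H,E,D_{\mathcal S}$. All of these are functions of $a$. Suppose $A$ changes to $\bar A=A+\gamma uu^T$, and put

$$\rho=1+\gamma u^THu,\qquad\theta=\gamma/\rho,\qquad e=E^Tu.$$

Then $\bar D_{\mathcal R}=D_{\mathcal R}+\gamma(V_{\mathcal R}^Tu)(V_{\mathcal R}^Tu)^T$ has determinant $\rho\det D_{\mathcal R}$, so $\rho>0$. The Sherman–Morrison formula and substitution give

$$\bar H=H-\theta(Hu)(Hu)^T,\qquad \bar E=E-\theta(Hu)e^T,\qquad\bar D_{\mathcal S}=D_{\mathcal S}+\theta ee^T.$$

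These updates take $\mathcal O(k^2)$ operations, and the parent's matrix again changes by rank at most one. We pass each of the $m$ changes from its leaf to the root, multiplying $\det G$ by $\rho$ at each box. ∎

## 4. Lower bounds

Throughout this section, $N$ is large and

$$K\text{ has the form (2.2)},\qquad k\ge2,\qquad m\text{ divides }N,\qquad mk^3\le N^{1/60}. \tag{4.1}$$

Put $n=N/m$ and $\Lambda=\lfloor N^{1/50}\rfloor$. The perturbed sets are the *classes*

$$\mathcal M_r=\{r,\ r+n,\ \dots,\ r+(m-1)n\},\qquad r\in[n].$$

For $m=1$, a class is a single DOF.

### 4.1. Selecting classes

Both proofs attach to each class $r$ a finite set $\mathcal C_r$, which consists of operations in the first proof and of memory cells in the second. Call $r$ *cheap* if $|\mathcal C_r|\le\Lambda$.

Let $\Delta$ be a power of two with $n/\Lambda\le\Delta\le n/3$, and put $s=\lfloor n/(3\Delta)\rfloor$. Then

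$$n/(6\Delta)\le s\le\Lambda,\qquad\Delta\ge\Lambda^{48}.$$

Divide the first $3s\Delta$ elements of $[n]$ into $s$ consecutive *groups*, each made of three consecutive windows of length $\Delta$. In each group, draw a *pool* of $\Lambda^{18}$ distinct classes from the middle window and a pool of $\Lambda^6$ distinct classes from the last window. All pools are uniform and independent.

We then select classes in three rounds, making a fresh uniform choice in each group.

1. Select a class from the first window.
2. Select a class from the pool of the middle window.
3. Select a class from the pool of the last window.

Before each round we name a subfield of $\mathbb R$, which may depend on the pools and on earlier rounds. The three fields $F_1,F_2,F_3$ must be generated by

$$\mathcal O(\Lambda^{40}),\qquad\mathcal O(\Lambda^{16}),\qquad\mathcal O(\Lambda^4) \tag{4.2}$$

numbers, respectively. A selected class *survives* if it is cheap and all its DOFs are free over the field of its round. A group survives if its three selected classes do. The *overlap* is the number of elements that belong to $\mathcal C_r$ for at least two selected classes $r$.

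**Lemma 4.1.** *Let $\kappa=\frac1n\sum_r|\mathcal C_r|$ satisfy $\kappa\le mk^3\log N$. Suppose that, for every $\Delta$, the fields can be named so that the overlap is always at least $\gamma$ times the number of surviving groups. Then $\kappa=\Omega(\gamma\log N)$.*

*Proof.* By Lemma 2.3(ii), the number of classes containing a DOF that is not free is $\mathcal O(\Lambda^{41})$, $\mathcal O(\Lambda^{17})$, and $\mathcal O(\Lambda^5)$ in the three rounds. The selections are made among $\Delta$, $\Lambda^{18}$, and $\Lambda^6$ classes after the field has been named. Each selection therefore hits such a class with probability $\mathcal O(1/\Lambda)$.

Averaged over the pools, the $3s$ selected classes are independent and uniform in their windows. At most $n\kappa/\Lambda=o(n)$ classes are not cheap, so the expected number of these that are selected is $o(s)$. Hence at least $s/2$ groups survive in expectation.

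For an element $g$, let $q_g$ be the number of classes $r$ with $g\in\mathcal C_r$. By independence, $g$ contributes to the overlap with probability at most $\min\{1,(q_g/\Delta)^2\}$. Thus

$$\sum_g\min\{\Delta,\ q_g^2/\Delta\}\ge\gamma s\Delta/2\ge\gamma n/12.$$

Sum this over the $\Omega(\log N)$ admissible values of $\Delta$. The terms belonging to $g$ form two geometric series with total at most $4q_g$. Since $\sum_gq_g=n\kappa$, the claim follows. ∎

Let $p$ be $m$ times the number of surviving groups. The DOFs of the classes selected in those groups can be listed as

$$i_1<j_1<l_1<i_2<j_2<l_2<\dots<i_p<j_p<l_p, \tag{4.3}$$

where the letters $i$, $j$, and $l$ correspond to rounds 1, 2, and 3.

### 4.2. Propagation rules for derivatives

Consider a program with $z_Q=\log\det G$, and fix a generic point $a$ of its rectangle. All derivatives are taken at this point, and $\partial_i=\partial/\partial a_i$. For distinct $i,j,l$, Lemma 2.3(i) gives

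$$\partial_i\partial_j\partial_lz_Q=2G^{-1}(i,j)G^{-1}(j,l)G^{-1}(l,i)=\Gamma_{ijl}(v_iv_i^T,v_jv_j^T,v_lv_l^T), \tag{4.4}$$

where

$$\Gamma_{ijl}(X,Y,Z)=2\operatorname{tr}(X\Pi_{ij}Y\Pi_{jl}Z\Pi_{li})$$

is a trilinear form on $\mathrm{Sym}_{2k}$ with integer coefficients.

We now compute the same derivative from the program. For $t\in\mathbb R^Q$, let $t|_g$ list the entries of $t$ at the operands of $g$. Let $D$ be the strictly lower triangular matrix with $(Dt)_g=\varphi_g'[t|_g]$, and put $J=(I-D)^{-1}$. Define a bilinear map $B$ by

$$B(t,t')_g=\varphi_g''[t|_g,t'|_g].$$

Both $D$ and $B$ have zero components for $g\le N$. The chain rule gives

$$\partial_i\partial_jz=JB(\partial_iz,\partial_jz),\qquad \partial_i\partial_j\partial_lz_Q=\sum_{g>N}J(Q,g)\,\psi_g(\partial_iz,\partial_jz,\partial_lz), \tag{4.5}$$

where

$$\begin{aligned}\psi_g(t,t',t'')={}&\varphi_g'''[t|_g,t'|_g,t''|_g]+\varphi_g''\big[t|_g,(JB(t',t''))|_g\big]\\&+\varphi_g''\big[t'|_g,(JB(t,t''))|_g\big]+\varphi_g''\big[t''|_g,(JB(t,t'))|_g\big].\end{aligned}$$

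For a set $\mathcal E$ of operations, put $\Psi_{\mathcal E}=\sum_{g\in\mathcal E}J(Q,g)\psi_g$.

Let $\mathcal C_r$ be the set of nonlinear operations marked by $\mathcal M_r$. Let $\mathcal W_r$ consist of those operands of nonlinear operations that depend on $\mathcal M_r$. Then $|\mathcal W_r|\le2|\mathcal C_r|$, and every nonlinear operation with an operand in $\mathcal W_r$ lies in $\mathcal C_r$. For a set $S$ of classes, $\mathcal C_S$ and $\mathcal W_S$ denote the corresponding unions.

For $i\in\mathcal M_r$, let $t_i$ agree with $\partial_iz$ on $\mathcal W_r$ and vanish elsewhere. The forms $B$ and $\psi_g$ use their arguments only at operands of nonlinear operations. We may therefore substitute $t_i$ for $\partial_iz$ in (4.5).

**Lemma 4.2.** *The forms $\Psi_{\mathcal E}$ have the following properties.*

*(i) Let $i,j,l$ be distinct, with $i\in\mathcal M_r$ and $l\in\mathcal M_{r'}$. If $\mathcal E\supset\mathcal C_r\cap\mathcal C_{r'}$, then*

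$$\Psi_{\mathcal E}(t_i,t_j,t_l)=\Gamma_{ijl}(v_iv_i^T,v_jv_j^T,v_lv_l^T).$$

*(ii) Each set $S$ of cheap classes has a list of $\mathcal O(\Lambda^2|S|^2)$ numbers with the following property. Let $\mathcal E\subset\mathcal C_S$, and fix any two arguments of $\Psi_{\mathcal E}$ at vectors supported on $\mathcal W_S$. The resulting linear form has coefficients in the field generated by the list and the entries of those two vectors.*

*(iii) Restrict the three arguments of $\Psi_{\mathcal E}$ to vectors supported on $\mathcal W_{S_1}$, $\mathcal W_{S_2}$, and $\mathcal W_{S_3}$, respectively. Its rank is then at most 20 times the number of operations lying in at least two of $\mathcal C_{S_1},\mathcal C_{S_2},\mathcal C_{S_3}$.*

*Proof.* (i) If $g$ is affine, then $\psi_g=0$. If $g$ is nonlinear and $g\notin\mathcal C_r$, its operands are independent of $a_i$. Each of the four terms of $\psi_g(t_i,t_j,t_l)$ contains a first or second derivative of these operands involving $a_i$, and so vanishes. The same holds with $a_l$ if $g\notin\mathcal C_{r'}$. Now apply (4.4) and (4.5).

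(ii) For $g\in\mathcal C_S$, list the coefficients of $\varphi_g''$ and $\varphi_g'''$ and the number $J(Q,g)$. Also list $J(g',g)$ whenever $g\in\mathcal C_S$ and $g'$ is an operand of a member of $\mathcal C_S$. Each occurrence of $B$ in $\Psi_{\mathcal E}$ has at least one argument supported on $\mathcal W_S$, so its value is supported on $\mathcal C_S$. Hence no other coefficient of the program occurs.

(iii) The term containing $\varphi_g'''$ has rank at most 8 and vanishes unless $g$ lies in all three sets. Next, collect all terms that contain a given component $B(t',t'')_g$. Their sum is that component times a linear form in $t$. It has rank at most 4 and vanishes unless $g\in\mathcal C_{S_2}\cap\mathcal C_{S_3}$. The two remaining kinds of term are treated in the same way. ∎

### 4.3. Complexity of marking

**Theorem 4.3 (Complexity of marking).** *Assume (4.1). For every program that computes $\log\det G(a)$ on an open rectangle, the average marking cost of the classes $\mathcal M_1,\dots,\mathcal M_n$ is $\Omega(mk^\omega\log N)$.*

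*Proof.* Since $\omega\le3$, we may assume that the average is at most $mk^3\log N$. We apply Lemma 4.1.

Let $\mathcal P_2$ and $\mathcal P_3$ be the sets of cheap classes in the middle and last pools. Let $S_1,S_2,S_3$ be the sets of survivors of the three rounds. For each DOF $i$ of a surviving class $r$, we will construct a linear map $\hat t_i:\mathrm{Sym}_{2k}\to\mathbb R^{\mathcal W_r}$.

The *data* of a set $S$ of cheap classes are its list from Lemma 4.2(ii), together with the entries of $v_i$, of $t_i$, and of any $\hat t_i$ already constructed, for the DOFs $i$ of these classes. Since $mk^2\le\Lambda$, the data consist of $\mathcal O(\Lambda^2|S|^2)$ numbers. Let $F_1,F_2,F_3$ be generated by the data of

$$\mathcal P_2\cup\mathcal P_3,\qquad S_1\cup\mathcal P_3,\qquad S_1\cup S_2,$$

respectively, each taken just before its round. These sets have at most $2\Lambda^{19}$, $2\Lambda^7$, and $2\Lambda$ elements, so (4.2) holds.

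Once $S_1$ is known, put $\mathcal E=\mathcal C_{S_1}\cap\mathcal C_{\mathcal P_3}$ and $\Psi=\Psi_{\mathcal E}$. We have $\mathcal E\subset\mathcal C_S$ for each of the three sets $S$ above, so Lemma 4.2(ii) applies in every round. Although $\mathcal E$ depends on the first selection, the field $F_1$ does not.

*Round 1.* Let $i$ be a DOF of a class $r\in S_1$. Consider the equations

$$\Psi(t,t_j,t_l)=\Gamma_{ijl}(X,v_jv_j^T,v_lv_l^T)$$

for $t\in\mathbb R^{\mathcal W_r}$, where $j$ and $l$ range over the DOFs of $\mathcal P_2$ and $\mathcal P_3$. They are linear in $(t,X)$ with coefficients in $F_1$. By Lemma 4.2(i), they hold for $(t,X)=(t_i,v_iv_i^T)$. Since $i$ is free over $F_1$, Lemma 2.4 gives a linear map $\hat t_i$ such that $t=\hat t_i(X)$ solves them for every $X$.

*Round 2.* Let $j$ be a DOF of a class $r\in S_2$. Consider

$$\Psi(\hat t_i(X),t,t_l)=\Gamma_{ijl}(X,Y,v_lv_l^T)$$

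for $t\in\mathbb R^{\mathcal W_r}$. Here $i$ and $l$ range over the DOFs of $S_1$ and $\mathcal P_3$, and $X$ ranges over the standard basis of $\mathrm{Sym}_{2k}$. These equations are linear in $(t,Y)$ with coefficients in $F_2$. By round 1, they hold for $(t_j,v_jv_j^T)$. Lemma 2.4 gives $\hat t_j$.

*Round 3.* Let $l$ be a DOF of a class $r\in S_3$. Consider

$$\Psi(\hat t_i(X),\hat t_j(Y),t)=\Gamma_{ijl}(X,Y,Z)$$

for $t\in\mathbb R^{\mathcal W_r}$. Here $i$ and $j$ range over the DOFs of $S_1$ and $S_2$, and $X,Y$ range over the standard basis. These equations are linear in $(t,Z)$ with coefficients in $F_3$. By round 2, they hold for $(t_l,v_lv_l^T)$. Lemma 2.4 gives $\hat t_l$.

For the DOFs in (4.3), trilinearity now yields

$$\Psi\Big(\sum_\nu\hat t_{i_\nu}(X_\nu),\sum_\nu\hat t_{j_\nu}(Y_\nu),\sum_\nu\hat t_{l_\nu}(Z_\nu)\Big)=\sum_{\alpha,\nu,\beta=1}^p\Gamma_{i_\alpha j_\nu l_\beta}(X_\alpha,Y_\nu,Z_\beta). \tag{4.6}$$

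By Lemma 4.2(iii), this form has rank at most 20 times the overlap.

To bound its rank from below, substitute

$$X_\nu=\begin{bmatrix}X_\nu'&0\\0&0\end{bmatrix},\qquad Y_\nu=\begin{bmatrix}0&Y_\nu'^T\\Y_\nu'&0\end{bmatrix},\qquad Z_\nu=\begin{bmatrix}0&0\\0&Z_\nu'\end{bmatrix},$$

with $X_\nu',Z_\nu'\in\mathrm{Sym}_k$ and $Y_\nu'\in\mathbb R^{k\times k}$. Since $X_\alpha\Pi^T=0$ and $\Pi^TZ_\beta=0$, only the terms with $i_\alpha<j_\nu<l_\beta$ remain. The right side of (4.6) becomes

$$2\sum_{\nu=1}^p\operatorname{tr}\Big(\Big(\sum_{\alpha\le\nu}X_\alpha'\Big)\,Y_\nu'\,\Big(\sum_{\beta\ge\nu}Z_\beta'\Big)\Big).$$

Passing to partial sums is an invertible change of variables, so this is a sum of $p$ forms in disjoint variables. Each restricts to the trace of a product of three arbitrary matrices of order $d=\lfloor k/2\rfloor$, because

$$\operatorname{tr}\left(\begin{bmatrix}0&X\\X^T&0\end{bmatrix}\begin{bmatrix}0&0\\0&Y\end{bmatrix}\begin{bmatrix}0&Z^T\\Z&0\end{bmatrix}\right)=\operatorname{tr}(XYZ).$$

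Linear substitution does not increase rank. By (2.1), the rank of (4.6) is therefore at least $pd^{\,\omega}$. Lemma 4.1 applies with $\gamma=md^{\,\omega}/20$. ∎

### 4.4. Complexity of history-independent updating

A history-independent scheme may use the old value of a quantity to compute the new one, as in Theorem 3.1(b). Its cost is still controlled by the second derivative of $\log\det G$, for which two rounds suffice.

**Theorem 4.4 (Complexity of history-independent updating).** *Assume (4.1). Choose $a\in(1,2)^N$, $r\in[n]$, and $\eta\in(1,2)^m$ independently and uniformly. In every history-independent scheme, the expected cost of replacing the coefficients in $\mathcal M_r$ by $\eta$ is $\Omega(mk^2\log N)$.*

*Proof.* Let $\kappa_0$ be the expected cost. We may assume $\kappa_0\le mk^3\log N$.

Choose $a$ and $\eta_1,\dots,\eta_n$ at random, and let $a^{(r)}$ be $a$ with its entries in $\mathcal M_r$ replaced by $\eta_r$. Let $\mathcal R_r$ be the set of cells read in the update from $a$ to $a^{(r)}$. Let $\mathcal W_r$ be the set of cells written in the reverse update, and put $\mathcal C_r=\mathcal R_r\cup\mathcal W_r$.

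The two updates have the same distribution. We can therefore fix an outcome in which $a$ is generic, the conditions of Definition 2.2 hold for all $2n$ updates, and $\frac1n\sum_r|\mathcal C_r|\le\kappa_0$.

For $i\in\mathcal M_r$, put $t_i=\partial_i\Phi(a)$. This vector is supported on $\mathcal W_r$. Indeed, any nearby vector that differs from $a$ only in $\mathcal M_r$ is reached from $a^{(r)}$ by writing only the cells in $\mathcal W_r$.

We claim that each $j\in\mathcal M_r$ has a vector $u_j$, supported on $\mathcal R_r$, such that

$$t_i\cdot u_j=G^{-1}(i,j)^2=\operatorname{tr}(v_iv_i^T\Pi_{ij}v_jv_j^T\Pi_{ji})\qquad\text{for all }i\notin\mathcal M_r. \tag{4.7}$$

Take gradients with respect to the coefficients outside $\mathcal M_r$, and let $V$ be the span of $\nabla\Phi_e(a)$ for $e\in\mathcal R_r$. By the chain rule, the gradient of the new determinant lies in $V$ for all new values $\eta$ near $\eta_r$. This gradient is polynomial in $\eta$, so it lies in $V$ for every $\eta$.

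Take $\eta$ first equal to the old values, and then to the old values with $a_j$ increased by 1. The determinants are $\det G$ and $(1+G^{-1}(j,j))\det G$. It follows that $\nabla G^{-1}(j,j)\in V$. Since $\partial_iG^{-1}(j,j)=-G^{-1}(i,j)^2$, this proves (4.7).

Now run the selection of Section 4.1. Let $F_1$ be generated by the entries of $v_j$ and $u_j$, for the DOFs $j$ of the cheap classes in the middle pools. For each DOF $i$ of a survivor $r$ of round 1, Lemma 2.4 and (4.7) give a linear map $\hat t_i:\mathrm{Sym}_{2k}\to\mathbb R^{\mathcal W_r}$ with

$$\hat t_i(X)\cdot u_j=\operatorname{tr}(X\Pi_{ij}v_jv_j^T\Pi_{ji})$$

for all these $j$.

Let $F_2$ be generated by the entries of the maps $\hat t_i$. For each DOF $j$ of a survivor $r$ of round 2, Lemma 2.4 gives a linear map $\hat u_j:\mathrm{Sym}_{2k}\to\mathbb R^{\mathcal R_r}$ with

$$\hat t_i(X)\cdot\hat u_j(Y)=\operatorname{tr}(X\Pi_{ij}Y\Pi_{ji})$$

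for all these $i$. Take $F_3=\mathbb Q$. The first two fields have $\mathcal O(\Lambda^{21})$ and $\mathcal O(\Lambda^3)$ generators, so (4.2) holds.

For the DOFs in (4.3), substitute $X_\nu=\operatorname{diag}(X_\nu',0)$ and $Y_\nu=\operatorname{diag}(0,Y_\nu')$ with $X_\nu',Y_\nu'\in\mathrm{Sym}_k$. Then

$$\Big(\sum_\nu\hat t_{i_\nu}(X_\nu)\Big)\cdot\Big(\sum_\nu\hat u_{j_\nu}(Y_\nu)\Big)=\sum_{\nu=1}^p\operatorname{tr}\Big(\Big(\sum_{\alpha\le\nu}X_\alpha'\Big)Y_\nu'\Big).$$

The right side is a nondegenerate bilinear form of rank $pk(k+1)/2$. On the left, a cell contributes one product, and only if it is written for one selected class and read for another. The overlap is therefore at least $pk(k+1)/2$. Lemma 4.1 applies with $\gamma=mk(k+1)/2$. ∎

## 5. Example: the discrete Laplacian in a channel

We now realize (2.2) by an elliptic Green's function and arrange that (1.2) holds exactly.

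Consider the five-point Laplacian on $\mathbb Z\times[k]$, with zero boundary values on rows $0$ and $k+1$. Let $K$ be its Green's function restricted to consecutive sites of row 1. A sine transform across the channel gives (2.2), with

$$\theta_\mu=\frac{\mu\pi}{k+1},\qquad\lambda_\mu+\lambda_\mu^{-1}=4-2\cos\theta_\mu,\qquad w_\mu=\frac{2\sin^2\theta_\mu}{(k+1)(\lambda_\mu^{-1}-\lambda_\mu)}.$$

The potential of a source $f$ on these sites has Dirichlet energy $f^TKf$. The edges between rows 0 and 1 alone contribute at least $\|Kf\|_2^2$ to this energy. Hence $\|K\|_2\le1$, and $G(a)$ has condition number at most 3 for $a\in(1,2)^N$.

**Corollary 5.1 (Optimal exponents).** *Let $N$ be large and $1\le m\le N^{1/130}$. There is a symmetric positive semidefinite $K$ with $\|K\|_2\le1$ and $k_\ell\le4(L-\ell+1)$ for which the following hold.*

*(a) In every program for $\log\det G$, some set of $m$ DOFs has marking cost $\Omega(m\log^{1+\omega}N)$.*

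*(b) In every history-independent scheme, some update of $m$ coefficients within $(1,2)^N$ costs $\Omega(m\log^3N)$.*

*Conversely, for every symmetric positive semidefinite $K$ satisfying (1.2) and every $\delta>0$, the costs $\mathcal O(m\log^{1+\omega+\delta}N)$ and $\mathcal O(m\log^3N)$ are attained in the respective models.*

*Proof.* Put $k=\lceil\log_2N\rceil$, $q=\lceil\sqrt N\rceil$, and $N'=m\lfloor N/(qm)\rfloor$. Place the $N'\times N'$ channel kernel on the DOFs $q,2q,\dots,N'q$, and set all other rows and columns of $K$ to zero. This corresponds to $b=c=0$ at the other DOFs.

A box containing at most one of the chosen DOFs has interaction rank at most 1. A box containing two of them has $L-\ell>\frac12\log_2N$, so its rank is at most $2k\le4(L-\ell+1)$.

Now freeze the coefficients of the other DOFs, which multiplies the determinant by a constant. In (a), this creates no new marks. In (b), Fubini's theorem shows that almost every choice of frozen values preserves the conditions of Definition 2.2. Since $N'=\Theta(\sqrt N)$, condition (4.1) holds with $N'$ in place of $N$. Theorems 4.3 and 4.4 give (a) and (b). The converse is Theorem 3.1 with $k=\mathcal O(\log N)$. ∎

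## 6. Conclusions

In exact arithmetic and under the rank hypothesis (1.2), the exponent 4 of [14] has two distinct limits. Marking and recomputing can approach $1+\omega$ and cannot go below it, whichever algorithm for the determinant or a triangular factorization is used. Propagating rank-one changes reaches 3 while still producing the same factorization as a computation from scratch. No history-independent scheme that reports the determinant does better. Marking therefore has the optimal exponent among history-independent methods if and only if $\omega=2$.

The results have three limitations. First, the lower bounds rely on algebraic independence and say nothing about schemes that return only an approximation. Second, Theorem 4.4 does not cover schemes whose stored data depend on the order of past updates. Third, our upper bounds keep the interpolative decompositions fixed, and we have not analyzed their rounding errors. We leave open whether a numerically stable method can reach $\mathcal O(m\log^3N)$ under (1.2) when discretization points also move.
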